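# The Computational Price of Cohort-Anchored HonestDiD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort-anchored HonestDiD (Liu, 2025) benchmarks each cohort's violation of parallel trends against its own pre-treatment path. Under the Relative Magnitudes restriction, its confidence set is a union of exponentially many pieces. I ask how short an honest confidence set can be if it must be computed in polynomial time. I use the Gaussian model with a known but unrestricted covariance, and compare expected length under parallel trends with that of the shortest honest set. Unless NP ⊆ BPP, no polynomial-time honest procedure stays within a constant factor of the shortest length on all instances. If each benchmark uses the last $K$ pre-treatment changes, with $K$ a power of two, the worst-case factor is at least $\sqrt{(K-1)/(2\log 2K)}$. A semidefinite program gives an honest interval that attains this factor up to $1+o(1)$ as $K\to\infty$, uniformly over designs, targets and covariances. The hard instances have many cohorts with correlated errors.

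## 1. Introduction

Difference-in-differences estimates rest on parallel trends (PT), an assumption about outcomes that are never observed. Rambachan and Roth (2023) replace it with a bound on its failure. Their Relative Magnitudes (RM) restriction allows each post-treatment change in the violation to be at most $\bar M$ times the largest pre-treatment change.

Under staggered adoption, Liu (2025) places this restriction on each cohort's *block bias*, the untreated gap between the cohort and the units that are still untreated at its adoption date. This keeps the comparison group fixed over time, but it is expensive to compute. The confidence set applies the tests of Andrews, Roth and Pakes (2023) once for every way of choosing a largest change in each cohort. In an application with nine cohorts, Liu leaves out RM for this reason.

Validity alone is easy to obtain quickly, for example by a Bonferroni correction. The question is whether a fast procedure can also be nearly as short as the data permit. I measure a procedure by its *length ratio*: its expected length under PT, divided by the smallest expected length of any honest set for the same design, target and covariance. The model is Liu's Gaussian model with known covariance.

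The main result is a lower bound that covers every honest polynomial-time procedure. It assumes NP ⊄ BPP, that is, that no randomized polynomial-time algorithm solves 3-SAT. Under Liu's restriction, the worst-case length ratio is then unbounded. When each benchmark is limited to $K=2^k$ changes, the worst-case ratio is at least $\sqrt{(K-1)/(2\log 2K)}$. I also construct an honest interval from one semidefinite program whose ratio is at most $(1+o(1))\sqrt{K/(2\log 2K)}$. For these windows the price of fast computation is therefore determined, including its leading constant.

Earlier work on honest intervals mainly concerns statistical efficiency. For convex, centrally symmetric restrictions, such as the Second Differences restriction, a convex program gives nearly optimal intervals (Armstrong and Kolesár, 2018). Bei (2023) improves on the union of confidence sets for union bounds, with RM as an application. Freeman (2026) bounds the local power of honest tests. Computational barriers in statistics are often derived from average-case conjectures, as in Xie and Huang (2026) for linear functionals in sparse regression. Zhang, Wainwright and Jordan (2014) derive one for prediction from a worst-case assumption.

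The closest mathematical work concerns maximizing a quadratic form over a norm ball. Briët, Regev and Saket (2017) prove sharp NP-hardness results for Grothendieck problems. Bhattiprolu, Lee and Naor (2021) relate approximability to type and cotype constants, and $\sqrt{K/\log K}$ is the order of the Gaussian cotype-2 constant of $\ell_\infty^K$. Those results concern the existence of a single bad direction. In high dimension, a single bad direction need not lengthen a confidence set, because it can be checked separately. The new step here is a reduction that hides an entire orthonormal basis of bad directions. It builds on the test of Chan (2016) and the densification argument of Conlon, Fox and Zhao (2015).

Section 2 illustrates the source of the gap. Section 3 sets up the model. Section 4 gives the lower bound, Section 5 gives the matching interval, and Section 6 concludes. Appendix A contains the proofs.

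## 2. An illustration

Let $K=2^k$, $q=K-1$ and $U=\mathbb F_2^k\setminus\{0\}$. The $K$ *codewords* are the sign vectors
$$\chi_r=\big((-1)^{r\cdot u}\big)_{u\in U},\qquad r\in\mathbb F_2^k .$$
Suppose a cohort's $K$ estimated pre-treatment changes are $\chi_r'X$, where $X\sim N(y,I_q)$ is a vector of shocks. The cohort's population benchmark is
$$\Psi(y)=\max_r|\chi_r'y| .$$
All sign vectors $y$ are equally far from PT statistically. Yet $\Psi(y)=q$ when $y$ is a codeword, while the mean of $\Psi$ over random signs is at most $\sqrt{2q\log 2K}$.

Now let many cohorts load, with different signs, on a shared pool of shocks. If many shifts of the pool look like codewords to almost every cohort, an honest set must allow for the larger benchmark. If every shift looks like random signs, the smaller one suffices. The covariance determines which case holds, but telling the cases apart is a constraint satisfaction problem. The ratio of the two benchmarks is
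$$\Gamma_K=\sqrt{\frac{K-1}{2\log 2K}} .$$
Section 4 makes this argument rigorous.

## 3. Cohort inference under RM

### 3.1 Setup

A balanced panel has $T$ periods, $G$ cohorts adopting at $3\le t_1<\dots<t_G\le T$, and a never-treated cohort. In Liu's model, the cohort-period estimates are Gaussian with mean $\beta=\tau+\mathbf W\Delta$. Here $\tau$ holds the treatment effects, with $\tau_{\rm pre}=0$, and $\Delta$ holds the block biases. The known matrix $\mathbf W$ is invertible and rational, and its pre-treatment rows are rows of the identity. Its post-treatment block $\mathbf W_{\rm post,post}$ is nonnegative and unit triangular. The target is $\theta=\ell'\tau_{\rm post}$, with $\ell\ne0$.

Let $d_{gt}$, for $2\le t\le T$, be the first differences of $\mathbf W^{-1}\beta$ along cohort $g$. The estimate $\hat d_{gt}$ is the one-period change in the observed gap between the cohort and its initial control group. It is the same for both estimators that Liu studies. Each cohort's path carries one normalization, so $\hat d$ and $\hat\beta$ determine each other.

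**Assumption 1 (Gaussian model).** $\hat d\sim N(d,\Sigma)$, where $d\in\mathbb R^{G(T-1)}$ and $\Sigma$ is known and positive definite.

The vector $\hat d$ is a surjective linear function of the cell means. Every such $\Sigma$ can therefore arise when sampling clusters span cohorts, as when counties in one state adopt at different dates.

### 3.2 The restriction and the identified set

For $\bar M>0$, the RM restriction is
$$|\Delta_{gt}-\Delta_{g,t-1}|\le \bar M\max_{t'\in R_g}|\Delta_{gt'}-\Delta_{g,t'-1}|\qquad\text{for all }g\text{ and }t\ge t_g .$$
Liu uses the *full benchmark*, $R_g=\{2,\dots,t_g-1\}$. The *$K$-window* keeps the last $K$ of these periods, or all of them if there are fewer.

Put $\xi_{gt}=\sum_{t'\ge t}(\mathbf W_{\rm post,post}'\ell)_{gt'}$ for $t\ge t_g$, and $\xi_{gt}=0$ otherwise. Define
$$h_g=\bar M\sum_t|\xi_{gt}|,\qquad B(d)=\sum_g h_g\max_{t\in R_g}|d_{gt}| .$$

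**Lemma 1.** *The identified set is $\mathcal S(d)=[\xi'd-B(d),\ \xi'd+B(d)]$.*

### 3.3 Length and computation

Fix a rational $\alpha\in(0,1/2)$. A possibly randomized set $\mathcal C$ is *honest* if $P_d(\theta\in\mathcal C)\ge1-\alpha$ for all $d$ and all $\theta\in\mathcal S(d)$. This is Liu's coverage requirement. Let
$$L(\mathcal C)=E_0\,\mathrm{Leb}(\mathcal C),\qquad L^*=\inf_{\mathcal C\text{ honest}}L(\mathcal C).$$
The point $d=0$ is PT with zero effects. Setting the effects to zero is a normalization, since other effects only translate the problem.

An *instance* lists the design, $\ell$, $\bar M$ and $\Sigma$ as rational numbers. A *polynomial-time procedure* is a possibly randomized algorithm that reads an instance and $\hat d$, rounded to polynomially many binary places. It returns a finite union of intervals in time polynomial in the length of this input.

## 4. The lower bound

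**Proposition 1 (Lower bound).** *Let $K\ge8$ be a power of two and let $\gamma<\Gamma_K$. Use either the full benchmark or a window of fixed length at least $K$. Suppose that, under Assumption 1, some polynomial-time procedure is honest and satisfies $L(\mathcal C)\le\gamma L^*$ on every instance with equal cohort sizes, $\bar M=1$, and the average treatment effect on the treated as target. Then NP ⊆ BPP.*

For example, $\Gamma_{16}>1.47$, $\Gamma_{32}>1.93$ and $\Gamma_{64}>2.54$. With the full benchmark every $K$ is allowed, so no constant ratio is attainable unless NP ⊆ BPP.

The proof simulates the procedure under PT and uses the length of its output to decide satisfiability. The covariance is built from the following construction.

**Proposition 2 (A hidden basis).** *Fix $K=2^k\ge4$, $q=K-1$ and $\delta>0$. A randomized polynomial-time algorithm maps each 3-SAT formula $\varphi$ to rational $K\times n$ matrices $V_1,\dots,V_J$, where $J\ge n\ge|\varphi|$. For every sufficiently long formula, with probability at least $0.9$, the seminorm $\mathcal N(y)=\sum_j\|V_jy\|_\infty$ has the following properties.*

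*(a) If $\varphi$ is satisfiable, $\mathbb R^n$ has an orthonormal basis $e_1,\dots,e_n$ with $\mathcal N(e_i)\ge(1-\delta)q/\sqrt n$ for every $i$.*

*(b) If $\varphi$ is unsatisfiable, $\mathcal N(y)\le(1+\delta)\sqrt{2q\log 2K}\,\|y\|/\sqrt n$ for every $y$.*

In case (b), a simple quadratic statistic gives a short honest interval. In case (a), no honest set is that short. The difficulty thus lies in knowing when the short interval is valid.

## 5. An interval that attains the bound

### 5.1 Quadratic majorants

Let $Y=\Sigma^{-1/2}\hat d\sim N(\nu,I)$, where $\nu=\Sigma^{-1/2}d$. For known vectors $v_0$ and $v_{gt}$,
$$\xi'd=v_0'\nu,\qquad B(d)=\tilde B(\nu):=\sum_g\max_{t\in R_g}|v_{gt}'\nu| .$$
Put $\sigma=\|v_0\|$. A matrix $Q\succeq0$ is a *majorant* if $\tilde B(\nu)^2\le\nu'Q\nu$ for all $\nu$. For a majorant, define
$$\rho=\|Q\|_F^{1/2},\qquad S=Q/\rho^2,\qquad\lambda=\|S\|_{\rm op}.$$

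Write $z_p=\Phi^{-1}(p)$. For $0<\kappa\le\alpha/6$, set $z=z_{1-\kappa/2}$, $\alpha'=\alpha-3\kappa$ and
$$\mathrm{cv}=\min\big\{\sqrt{2/\alpha'},\ \sqrt2\,z_{1-\alpha'+4\lambda}\big\},$$
where the second entry is infinite if $4\lambda\ge\alpha'$. Two upper confidence bounds for $B(d)$ are
$$\hat B_1=\rho\Big[(Y'SY-\operatorname{tr}S+\mathrm{cv})_+^{1/2}+2z\sqrt\lambda\Big],\qquad
\hat B_2=\sum_g\max_{t\in R_g}\Big(|v_{gt}'Y|+z_{1-\kappa/(2GT)}\|v_{gt}\|\Big).$$
The first pools noise across cohorts. The second is a Bonferroni bound that ensures consistency. The interval is
$$\mathcal C_Q=\xi'\hat d\pm\big(z\sigma+\min\{\hat B_1,\hat B_2\}\big).$$

**Lemma 2.** *For every majorant $Q$, the interval $\mathcal C_Q$ is honest, and*
$$L(\mathcal C_Q)\le(a+4z\sqrt\lambda)\rho+2z\sigma .$$
*The number $a$ is bounded by a constant depending only on $\alpha$. Along any sequence with $\kappa,\lambda\to0$, it converges to*
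$$a_\alpha=\int_{\mathbb R}\Phi\big(z_{1-\alpha}-r^2/\sqrt2\big)\,dr .$$

### 5.2 The semidefinite program

Weighted chi-square statistics are standard in Gaussian testing (Ingster and Suslina, 2003), and Juditsky and Nemirovski (2020) choose quadratic statistics by convex programming. Here I use the program
$$\min_{Q_g,\,p_g}\Big\|\sum_gQ_g\Big\|_F\quad\text{subject to}\quad\sum_gp_g\le1,\qquad\begin{pmatrix}Q_g&v_{gt}\\v_{gt}'&p_g\end{pmatrix}\succeq0\ \text{ for all }g\text{ and }t\in R_g. \tag{1}$$
It has $\sum_g|R_g|$ matrix constraints, whereas the union has at least $\prod_g|R_g|$ components. Every feasible $Q=\sum_gQ_g$ is a majorant, because
$$\tilde B(\nu)\le\sum_g(p_g\,\nu'Q_g\nu)^{1/2}\le(\nu'Q\nu)^{1/2}.$$

**Proposition 3 (Upper bound).** *Under Assumption 1, suppose $|R_g|\le K$ for all $g$. Let $Q$ solve (1), and let $\kappa=\alpha/(6K)$. Then $\mathcal C_Q$ is honest and*
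$$L(\mathcal C_Q)\le(1+\varepsilon_K)\sqrt{\frac K{2\log 2K}}\;L^*,$$
*where $\varepsilon_K<\infty$ depends only on $K$ and $\alpha$, and $\varepsilon_K\to0$ as $K\to\infty$. If $\Sigma$ is scaled to zero with $d$ fixed, the endpoints converge in probability to those of $\mathcal S(d)$. A finite-precision version has the same guarantees and runs in time polynomial in the input length and $K$.*

Under NP ⊄ BPP, Propositions 1 and 3 show that the best worst-case ratio for the $K$-window is $(1+o(1))\sqrt{K/(2\log K)}$ along powers of two. For other $K$, rounding down to a power of two determines it within a factor $\sqrt2+o(1)$.

## 6. Conclusion

Unless NP ⊆ BPP, cohort inference under RM cannot be honest, fast and nearly shortest on all instances. For benchmarks of $K=2^k$ changes, one semidefinite program achieves the best possible worst-case ratio to leading order.

The lower bound is a worst-case statement. Its instances have very many cohorts with strongly dependent errors. It does not address small designs or independent cohorts, and neither bound covers estimation of $\Sigma$. Under the full benchmark, the best ratio is unbounded and at most $(1+o(1))\sqrt{T/(2\log T)}$. I do not determine its rate of growth in $T$.

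## A. Proofs and derivations

Throughout, $Z$ is a standard normal vector.

### A.1 Proof of Lemma 1

The vector $\mathbf W^{-1}\beta-\Delta=\mathbf W^{-1}\tau$ is zero before treatment and equals $\mathbf W_{\rm post,post}^{-1}\tau_{\rm post}$ afterward. Writing each post-treatment entry as a sum of first differences gives
$$\theta=\sum_g\sum_{t\ge t_g}\xi_{gt}\big[d_{gt}-(\Delta_{gt}-\Delta_{g,t-1})\big].$$
Before treatment, the changes in $\Delta$ equal $d_{gt}$. After treatment, each ranges freely between $\pm\bar M\max_{t\in R_g}|d_{gt}|$. ∎

### A.2 Proof of Lemma 2

The variable $X_0=Z'SZ-\operatorname{tr}S$ has mean zero and variance two. Since $E|Z_1^2-1|^3\le\sqrt{2\cdot60}$, the Berry–Esseen theorem with constant one gives
$$\sup_x|P(X_0\le x)-\Phi(x/\sqrt2)|\le4\lambda .$$
This and Chebyshev's inequality give $P(X_0<-\mathrm{cv})\le\alpha'$.

Write $Y=\nu+Z$ and $x=(\nu'S\nu)^{1/2}$. The variable $\nu'SZ$ has standard deviation at most $\sqrt\lambda\,x$. So, with probability at least $1-\alpha'-\kappa$,
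$$Y'SY-\operatorname{tr}S+\mathrm{cv}=x^2+2\nu'SZ+X_0+\mathrm{cv}\ge x^2-2z\sqrt\lambda\,x .$$
On this event, $\tilde B(\nu)\le\rho x\le\hat B_1$. Each of the events $\tilde B(\nu)>\hat B_2$ and $|v_0'Z|>z\sigma$ has probability at most $\kappa$. Hence $\mathcal C_Q\supseteq\mathcal S(d)$ with probability at least $1-\alpha$.

The length bound holds with $a=2E(X_0+\mathrm{cv})_+^{1/2}\le2(\sqrt2+2/\sqrt\alpha)^{1/2}$. If $\kappa,\lambda\to0$, convergence in distribution and bounded second moments give
$$a\to2E\big[\sqrt2(Z_1+z_{1-\alpha})\big]_+^{1/2}=a_\alpha .\qquad∎$$

### A.3 Lower bounds on expected length

I use Pratt's (1961) identity $L(\mathcal C)=\int P_0(\theta\in\mathcal C)\,d\theta$. Let $S\succeq0$ have $\|S\|_F=1$ and largest eigenvalue $\lambda$. Define
$$s=\max_{\|\nu\|\le1}\big(|v_0'\nu|+\tilde B(\nu)\big)\ge\sigma,\qquad w=E\,\tilde B(S^{1/2}Z).$$

**Lemma A.1.**

*(a) Fix $x>0$ and let $\lambda\to0$. If tests $\phi\in[0,1]$ have mean at least $1-\alpha-o(1)$ under $N(0,I+xS)$, then they have mean at least $\Phi(z_{1-\alpha}-x/\sqrt2)-o(1)$ under $N(0,I)$.*

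*(b) $L^*\ge c\max\{s,w\}$ for an absolute constant $c>0$.*

*(c) Along any sequence with $\lambda\to0$ and $s/w$ bounded, $L^*\ge(a_\alpha-o(1))w$.*

*Proof.* (a) In an eigenbasis of $S$, with eigenvalues $\lambda_i$, the log likelihood ratio is
$$\frac12\sum_i\Big[\frac{x\lambda_i}{1+x\lambda_i}Y_i^2-\log(1+x\lambda_i)\Big].$$
By Lyapunov's theorem, it converges to $N(-x^2/4,x^2/2)$ under $N(0,I)$ and to $N(x^2/4,x^2/2)$ under $N(0,I+xS)$. The Neyman–Pearson lemma gives the claim.

(b) Take a prior $\Pi$ on $\nu$, with mixture likelihood ratio $\mathrm{LR}$. Honesty and Cauchy–Schwarz give
$$P_0(\theta\in\mathcal C)\ge(1-\alpha)^2\,\Pi(\theta\in\mathcal S)^2\big/E_0\mathrm{LR}^2. \tag{2}$$
Every $\theta\in[-s,s]$ is in the identified set of some $\nu$ with $\|\nu\|\le1$. The point mass at that $\nu$ has $E_0\mathrm{LR}^2\le e$. Thus $L^*\ge s/(2e)$, which settles the case $w<6s$.

The function $f(\nu)=\tilde B(\nu)-|v_0'\nu|$ is $s$-Lipschitz, and the identified set contains every $\theta$ with $|\theta|\le f(\nu)$. Under the prior $N(0,xS)$, using the Gaussian Poincaré inequality for the variance,
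$$Ef\ge\sqrt x\,(w-s\sqrt\lambda),\qquad\operatorname{Var}f\le x\lambda s^2. \tag{3}$$
Take $x=1/2$ and suppose $w\ge6s$. Since $\lambda\le1$, Chebyshev's inequality gives $f\ge w/\sqrt8$ with probability at least $3/4$. Also,
$$E_0\mathrm{LR}^2=\det(I-S^2/4)^{-1/2}\le(3/4)^{-1/2}.$$
Integrate (2) over $|\theta|\le w/\sqrt8$.

(c) Fix $r$ and $x>r^2$. By (3), under the prior $N(0,xS)$ the value $rw$ is in the identified set with probability tending to one. Apply (a) to the test $1\{rw\in\mathcal C\}$ and let $x\downarrow r^2$. Then integrate over $r$ using Fatou's lemma. ∎

### A.4 Proof of Proposition 3

The next lemma is a form of the classical cotype-2 bound for $\ell_\infty^K$. I include a proof because the leading constant matters.

**Lemma A.2.** *There are finite constants $\bar\Gamma_K=(1+o(1))\sqrt{K/(2\log2K)}$ with the following property. For any vectors $x_1,\dots,x_K$, some matrix $P$ satisfies $P\succeq x_ix_i'$ for all $i$ and*
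$$\operatorname{tr}P\le\bar\Gamma_K^2\big(E\max_i|x_i'Z|\big)^2 .$$

*Proof.* Let $w_0=E\max_i|x_i'Z|$, so that $\|x_i\|^2\le\pi w_0^2/2$. The choice $P=\sum_ix_ix_i'$ gives a finite constant for each $K$.

For large $K$, order the vectors so that each is farthest, among those remaining, from the span of its predecessors. Call these distances $\delta_1\ge\delta_2\ge\cdots$. Put $j=\lceil K/\log^2K\rceil$ and $\eta=(\log K)^{-1/2}$. Let $\Pi_1$ project onto the span of the first $j$ vectors. Let $\Pi_2$ project onto its orthogonal complement within the span of all $K$.

For every $i$, we have $\|\Pi_1x_i\|\le\delta_1$ and $\|\Pi_2x_i\|\le\delta_j$. Hence
$$P=(1+1/\eta)\delta_1^2\,\Pi_1+(1+\eta)\delta_j^2\,\Pi_2\succeq x_ix_i' .$$
The first term has trace $O(K/\log^{3/2}K)\,w_0^2$.

Suppose $\delta_j>0$. In Gram–Schmidt coordinates, for $i\le j$, the variable $x_i'Z$ is $\delta_iZ_i$ plus a function of $Z_1,\dots,Z_{i-1}$. A symmetric interval has the largest Gaussian probability among its translates. Successive conditioning therefore shows that $\max_{i\le j}|x_i'Z|$ stochastically dominates $\delta_j\max_{i\le j}|Z_i|$. So $w_0\ge(1-o(1))\delta_j\sqrt{2\log K}$, and the second term has trace at most $(1+o(1))Kw_0^2/(2\log K)$. ∎

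**Lemma A.3.** *At a solution of (1), $\rho\le\bar\Gamma_Kw$ and $\lambda^{3/2}\le2s/\rho$.*

*Proof.* Discard cohorts with $h_g=0$. The minimum is attained, since $0\preceq Q_g\preceq Q$. The feasible set is convex, so first-order optimality gives
$$\operatorname{tr}(S\tilde Q)\ge\rho^2\qquad\text{for every feasible }\tilde Q=\textstyle\sum_g\tilde Q_g. \tag{4}$$

Let $S_\epsilon=S+\epsilon I$. Apply Lemma A.2 to the vectors $S_\epsilon^{1/2}v_{gt}$, $t\in R_g$. Call the resulting matrix $P_g$ and the expected maximum $w_g$. The choices
$$\tilde p_g=\frac{w_g}{\sum_{g'}w_{g'}},\qquad\tilde Q_g=S_\epsilon^{-1/2}P_gS_\epsilon^{-1/2}/\tilde p_g$$
are feasible. By (4),
$$\rho^2\le\operatorname{tr}(S_\epsilon\tilde Q)=\sum_g\operatorname{tr}P_g/\tilde p_g\le\bar\Gamma_K^2\Big(\sum_gw_g\Big)^2 .$$
Letting $\epsilon\to0$ proves the first claim.

Next, let $e$ be a top unit eigenvector of $S$. Put $\Pi=I-ee'$ and $b_g=\max_{t\in R_g}|v_{gt}'e|$, so that $\sum_gb_g\le s$. Starting from the solution $(Q_g,p_g)$, set, for $0<\eta<1$,
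$$\tilde Q_g=\frac{\Pi Q_g\Pi}{1-\eta}+\frac{sb_g}{\eta}ee',\qquad\tilde p_g=(1-\eta)p_g+\frac{\eta b_g}s .$$
The first summands satisfy the matrix constraint for $\Pi v_{gt}$, and the second satisfy it for $(v_{gt}'e)e$. Their sum is therefore feasible. By (4),
$$\rho^2\le\frac{\rho^2(1-\lambda^2)}{1-\eta}+\frac{\lambda s^2}\eta .$$
Minimizing over $\eta$ gives $\rho\le\rho\sqrt{1-\lambda^2}+s\sqrt\lambda$. Hence $\rho\lambda^2/2\le s\sqrt\lambda$. ∎

*The length ratio.* Here $z=O(\sqrt{\log2K})$. Lemmas 2, A.1(b) and A.3 bound the ratio by $O(z\bar\Gamma_K)$, which is finite for each $K$.

Suppose that, along a sequence of instances with $K\to\infty$, the ratio exceeds $(1+\epsilon)\bar\Gamma_K$ for a fixed $\epsilon>0$. The term $2z\sigma$ in Lemma 2 is $O(z)L^*=o(\bar\Gamma_K)L^*$. The remaining term is $O(z\rho)$, so
$$\rho/s\gtrsim\rho/L^*\gtrsim\bar\Gamma_K/z .$$
By Lemma A.3, $z\sqrt\lambda\to0$. Lemma 2 then gives
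$$L(\mathcal C_Q)\le(a_\alpha+o(1))\rho+o(\bar\Gamma_K)L^*. \tag{5}$$
It follows that $w\ge\rho/\bar\Gamma_K\gtrsim L^*\gtrsim s$. Lemma A.1(c) now gives $L^*\ge(a_\alpha-o(1))\rho/\bar\Gamma_K$. By (5), the ratio is at most $(1+o(1))\bar\Gamma_K$, a contradiction.

*Consistency.* In the coordinates $d$, the constraints of (1) do not involve $\Sigma$, and the squared objective is $\operatorname{tr}(Q\Sigma Q\Sigma)$. The solution is thus unchanged when $\Sigma$ is rescaled. As the scale vanishes, $\sigma\to0$, $\hat B_2\to B(d)$ and $\hat B_1\to(d'Qd)^{1/2}\ge B(d)$.

*Finite precision.* In the same coordinates, (1) has rational data and is strictly feasible. Positive definiteness of $\Sigma$ bounds its solutions by $2^{\rm poly}$. The ellipsoid method therefore finds, in polynomial time, a feasible $\tilde Q$ with $\|\tilde Q\|_F^2\le(1+K^{-8})\|Q\|_F^2$ in whitened coordinates.

By (4), $\|\tilde Q-Q\|_F\le K^{-4}\|Q\|_F$. This changes $\lambda$ and $\log\rho$ by $O(K^{-4})$, which $\varepsilon_K$ absorbs. Honesty holds for any majorant. Finally, round the endpoints outward to cover the rounding of data and quantiles. The added length can be made exponentially small relative to $L^*\ge c\sigma$. ∎

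### A.5 A hard constraint system

Symbols introduced in A.5 and A.6 are local to those subsections. I keep $U$, $q$, $\chi_r$ and $\Psi$ from Section 2. Codewords are closed under coordinatewise multiplication. A uniform codeword has uniform, pairwise independent coordinates.

A *system* has disjoint sets of variables $I_u$, $u\in U$, and a list of constraints $c=(i_u,b_u)_{u\in U}$, with $i_u\in I_u$ and $b_u\in\{\pm1\}$. A sign assignment $x$ *satisfies* $c$ if $(b_ux_{i_u})_u$ is a codeword. For $P\subseteq U$, put $b_P=\prod_{u\in P}b_u$.

**Lemma A.4.** *For fixed $k\ge2$ and $\epsilon>0$, a polynomial-time algorithm maps 3-SAT formulas to systems with the following properties. If the formula is satisfiable, some assignment satisfies a fraction $1-\epsilon$ of the constraints. Otherwise,*
$$\Big|E_c\,b_P\prod_{u\in U}f_u(i_u)\Big|\le\epsilon\qquad\text{for all }P\ne\emptyset\text{ and all }f_u:I_u\to[-1,1]. \tag{6}$$

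The construction and its analysis follow Chan (2016). I give the proof because (6) allows functions at positions outside $P$, which is needed to handle real vectors in A.6.

*Proof.* A Label Cover instance is a bipartite multigraph whose left and right vertices take labels in alphabets $\mathcal A$ and $\mathcal A'$. Each edge carries a map $\pi:\mathcal A'\to\mathcal A$, and is satisfied if $\pi$ sends its right label to its left label.

I use the following theorem (Arora et al., 1998; Raz, 1998). For each $\epsilon_0>0$, there are fixed alphabets and a polynomial-time reduction from 3-SAT to Label Cover. A satisfiable formula yields an instance in which all edges can be satisfied. An unsatisfiable formula yields one in which no labeling satisfies more than a fraction $\epsilon_0$.

*Step 1: the system.* Fix a dyadic $\eta\in(0,1)$ with $\eta\le\epsilon/q^2$. For $j\in U$, test $j$ proceeds as follows.

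1. Draw an edge and a uniform string $z_j\in\{\pm1\}^{\mathcal A}$.
2. Independently for each $l'\in\mathcal A'$, draw a uniform codeword whose $j$th coordinate is $z_j(\pi(l'))$. For $u\ne j$, let $z_u(l')$ be its $u$th coordinate.
3. Resample each bit of each string independently with probability $\eta$, obtaining strings $\tilde z_u$.
4. Let $b_u$ be the first bit of $\tilde z_u$, and let $i_u=(u,\text{vertex},b_u\tilde z_u)$. The vertex is the left endpoint if $u=j$, and the right endpoint otherwise.

A constraint runs all $q$ tests independently. At position $u$, its variable is the tuple of the $q$ variables, and its sign is the product of the $q$ signs. This distribution is uniform on a list of polynomial length.

*Step 2: completeness.* Take a labeling that satisfies every edge. Assign to $(u,\text{vertex},z)$ the bit of $z$ at the vertex's label, and assign to a tuple the product of its components' values. Each test yields a codeword with probability at least $1-q\eta$. The product is thus a codeword with probability at least $1-\epsilon$.

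*Step 3: reduction to one test.* Choose $j\in P$ and condition on the other tests. It suffices to prove (6) for test $j$. Fix an edge, and define
$$g_u(z_u)=E\big[b_u^{1\{u\in P\}}f_u(i_u)\mid z_u\big].$$
This function depends on the edge only through the vertex used at position $u$. It is bounded by one, and $g_j$ is odd.

Let $\mathrm{Inf}_l(g)$ be the sum of the squared Fourier coefficients of $g$ on sets containing $l$. Resampling multiplies coefficients of degree $m$ by $(1-\eta)^m$, so
$$\sum_l\mathrm{Inf}_l(g_u)\le\max_m m(1-\eta)^{2m}\le1/\eta .$$

For $l\in\mathcal A$, *block $l$* consists of $z_j(l)$ and the bits $z_u(l')$ with $u\ne j$ and $\pi(l')=l$. Different blocks are independent. Let $\mathcal I_u(l)$ be the total influence on $g_u$ of its bits in block $l$.

*Step 4: replacement.* Replace the bits of $z_j$ by fresh bits one at a time, leaving the other strings unchanged. At the end, $E\prod_ug_u=0$. At every stage each string is uniform, and $z_j$ is independent of each single $z_u$, $u\ne j$.

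Consider the replacement in block $l$. Write $g_u=g_u^0+g_u^1$, where $g_u^0$ averages over that block. Then $|g_u^0|\le1$, $|g_u^1|\le2$ and $\|g_u^1\|_2^2\le\mathcal I_u(l)$. Expand the product into $2^q$ terms.

Terms containing $g_j^0$ have the same mean before and after the replacement. Terms containing $g_j^1$ have mean zero afterward. They also have mean zero beforehand unless they contain two further factors $g_u^1$ and $g_{u'}^1$. This follows by conditioning on the other blocks and using pairwise independence. Each remaining term has absolute mean at most
$$2^q\|g_j^1g_u^1\|_2\|g_{u'}^1\|_2\le2^q\sqrt{\mathcal I_j(l)\,\mathcal I_u(l)\,\mathcal I_{u'}(l)} .$$
Summing over $l$ and applying Cauchy–Schwarz gives
$$\Big|E\prod_ug_u\Big|\le4^q\eta^{-1/2}\sum_{u\ne j}\Big(\sum_l\mathcal I_j(l)\,\mathcal I_u(l)\Big)^{1/2}. \tag{7}$$

*Step 5: decoding.* Fix $u\ne j$. Independently give each left vertex the label $l$ with probability at least $\eta\,\mathrm{Inf}_l(g_j)$, and each right vertex the label $l'$ with probability at least $\eta\,\mathrm{Inf}_{l'}(g_u)$. An edge is satisfied with probability at least $\eta^2\sum_l\mathcal I_j(l)\mathcal I_u(l)$.

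For an unsatisfiable formula, this probability averages at most $\epsilon_0$ over edges. By (7) and Jensen's inequality, the left side of (6) is at most $4^qq\,\eta^{-3/2}\sqrt{\epsilon_0}$. Choose $\epsilon_0$ small enough. ∎

### A.6 Proof of Proposition 2

Take the system of Lemma A.4, with $\epsilon$ chosen at the end. Delete unused variables, and repeat the list so that its length $C$ is at least $|\varphi|$. Put $\Lambda=qC$, which bounds the number of variables. For $i\in I_u$, let $p_i=P(i_u=i)\ge1/C$. Below, $o(1)$ refers to $\Lambda\to\infty$, and constants may depend on $q$.

*Step 1: construction.* Let $n$ be the least power of two above $20\cdot4^q\Lambda^{1+(2q+5)4^q}$. Let $F=\mathbb F_2^{\log_2n}$, and identify $\mathbb R^n$ with $\mathbb R^F$. Independently give each $a\in F$ a type $\iota(a)$, equal to variable $i$ with probability $p_i/q$. Define
$$\omega_i(a)=\frac q{p_i}1\{\iota(a)=i\}.$$
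Then $0\le\omega_i\le\Lambda$ and $\sum_ip_i\omega_i(a)=q$.

Let $c$ be a uniform constraint and $A:\mathbb F_2^k\to F$ an independent uniform linear map. Set
$$\Omega=\prod_{u\in U}\omega_{i_u}(Au),\qquad\mathcal N(y)=E_{c,A}\Big[\Omega\,\Psi\big((b_u\,y(Au))_{u\in U}\big)\Big].$$
This has the required form, with one matrix for each of the $J=Cn^k$ pairs $(c,A)$.

*Step 2: uniformity of the types.* The Gowers norms are defined by
$$\|f\|_{U^m}^{2^m}=E_{a,h_1,\dots,h_m\in F}\prod_{o\in\{0,1\}^m}f\Big(a+\sum_jo_jh_j\Big),$$
and are nondecreasing in $m$. Take $f=\omega_i-1$ and $m=2q$. If the $h_j$ are linearly independent, the points in the product are distinct, so the product has mean zero over the types. The $h_j$ are dependent with probability at most $4^q/n$. Hence
$$E\|\omega_i-1\|_{U^{2q}}^{4^q}\le4^q\Lambda^{4^q}/n .$$
By Markov's inequality and a union bound, with probability at least $0.95$,
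$$\max_i\|\omega_i-1\|_{U^{2q}}\le\Lambda^{-2q-4}.$$
The slack between $0.95$ and $0.9$ covers sampling the types with fair coins. Fix types that satisfy this bound. They obey the following rule.

**(R)** Consider the average of a product of at most $2q$ functions, each bounded by $\Lambda$. Suppose they are evaluated at distinct nonzero $\mathbb F_2$-linear forms in independent uniform elements of $F$. Replacing one factor $\omega_i$ by $1$ changes the average by at most $\Lambda^{-4}$.

This is the generalized von Neumann inequality. To check it, let $\psi_0$ be the form of the replaced factor. For each other form $\psi_j$, choose a binary vector $o_j$ with $\psi_j(o_j)=0$ and $\psi_0(o_j)=1$. Shift the variables by $\sum_jo_jh_j$, with independent uniform $h_j\in F$. Factor $j$ does not depend on $h_j$, while the argument of $\omega_i-1$ moves by $\sum_jh_j$. One application of Cauchy–Schwarz for each $h_j$ removes the other factors and leaves the bound $\Lambda^{2q}\|\omega_i-1\|_{U^{2q}}$.

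*Step 3: mass and marginals.* By (R), $E_A\Omega=1+o(1)$ uniformly in $c$. For $u\in U$ and $D\subseteq U\setminus\{u\}$, define
$$\bar g(i,a)=E\Big[\prod_{u'\in D}\omega_{i_{u'}}(Au')\ \Big|\ i_u=i,\ Au=a\Big].$$
Here and below, $(i,a)$ has the law of $(i_u,Au)$.

The second moment of $\bar g$ is an average over two conditionally independent copies $(c,A)$ and $(\tilde c,\tilde A)$. It involves the forms $Au=\tilde Au$, and $Au'$ and $\tilde Au'$ for $u'\ne u$. Extending $u$ to a basis shows that these are $2q-1$ distinct nonzero forms in $2k-1$ independent elements of $F$. Rule (R) therefore applies to both $E\bar g$ and $E\bar g^2$, and gives
$$E(\bar g-1)^2=O(\Lambda^{-4}). \tag{8}$$

With $D=U\setminus\{u\}$, any $\phi:F\to\mathbb R$ satisfies $E[\Omega\,\phi(Au)]=E[\phi(a)\,\omega_i(a)\,\bar g(i,a)]$. Sum over $u$, and use (8), $\omega_i\le\Lambda$ and $\sum_ip_i\omega_i=q$. This gives
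$$E\Big[\Omega\sum_u\phi(Au)\Big]=q\,E_a\phi+O(\Lambda^{-1})(E_a\phi^2)^{1/2}. \tag{9}$$

*Step 4: part (a).* Let $x$ satisfy a fraction $1-\epsilon$ of the constraints. For $l\in F$, define
$$y_l(a)=x_{\iota(a)}(-1)^{l\cdot a}.$$
The $n$ vectors $y_l/\sqrt n$ are orthonormal. If $\Omega\ne0$, then $\iota(Au)=i_u$ for all $u$, so
$$b_u\,y_l(Au)=b_ux_{i_u}(-1)^{(A'l)\cdot u}.$$
When $c$ is satisfied, this is a product of two codewords, and $\Psi$ equals $q$. Hence $\mathcal N(y_l)\ge(1-\epsilon-o(1))q$ for every $l$.

*Step 5: densification.* Suppose now that (6) holds, and fix $P\ne\emptyset$. Let $\mu_j$ be the supremum of
$$\Big|E\,b_P\prod_uf_u(i_u,Au)\Big|$$
over functions with $|f_u(i,a)|\le\omega_i(a)$ at some $j$ positions and $|f_u|\le1$ at the others. Conditioning on $A$ and using (6) gives $\mu_0\le\epsilon$. Following Conlon, Fox and Zhao (2015), I show that $\mu_j^2\le(1+o(1))(\mu_{j-1}+o(1))$.

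Let $u$ be one of the $j$ positions, and let $D$ contain the other $j-1$. Put
$$g(i,a)=E\Big[b_P\prod_{u'\ne u}f_{u'}(i_{u'},Au')\ \Big|\ i_u=i,\ Au=a\Big],$$
so that $|g|\le\bar g$. Cauchy–Schwarz, followed by (R) for the forms of Step 3, gives
$$(Ef_ug)^2\le E[\omega_i(a)]\,E[\omega_i(a)g^2]=(1+o(1))\big(Eg^2+o(1)\big).$$
Let $g^\circ$ be $g$ clipped to $[-1,1]$. Using $g^\circ$ at position $u$ shows that $Egg^\circ\le\mu_{j-1}$. Also $|g-g^\circ|\le|\bar g-1|$, so (8) gives
$$E|g(g-g^\circ)|\le\|\bar g\|_2\|\bar g-1\|_2=o(1).$$
Thus $Eg^2\le\mu_{j-1}+o(1)$, which proves the recursion. Iterating it gives
$$\mu_q\le\epsilon^{2^{-q}}+o(1). \tag{10}$$

*Step 6: part (b).* Let $\|y\|\le\sqrt n$, so that $E_ay^2\le1$. Fix a small $\zeta>0$. Form $\bar y$ by setting entries larger than $1/\zeta$ in absolute value to zero, and rounding the others toward zero to multiples of $\zeta$. Then $E_a|y-\bar y|\le2\zeta$, and both $|\bar y|$ and $|y-\bar y|$ are at most $|y|$. Since $\Psi$ is a seminorm bounded by the $\ell_1$ norm, (9) gives
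$$\mathcal N(y)\le\mathcal N(\bar y)+2q\zeta+o(1).$$

For $v\in\mathbb R^U$, take the Fourier expansion in the signs,
$$\Psi\big((b_uv_u)_u\big)=\sum_{P\subseteq U}b_P\Psi_P(v).$$
The vector $(\bar y(Au))_u$ lies in a finite grid that depends only on $q$ and $\zeta$. For each grid point $v$ and each $P\ne\emptyset$, apply (10) with $f_u(i,a)=\omega_i(a)1\{\bar y(a)=v_u\}$. Together, these terms contribute at most $C_{q,\zeta}\big(\epsilon^{2^{-q}}+o(1)\big)$ to $\mathcal N(\bar y)$, for a constant $C_{q,\zeta}$.

The coefficient $\Psi_\emptyset(v)$ is the expected maximum of $2K$ Rademacher sums, each sub-Gaussian with parameter $\|v\|$. It is therefore at most $\sqrt{2\log2K}\,\|v\|$. By Cauchy–Schwarz and (9), its contribution is at most
$$\sqrt{2\log2K}\,\Big(E\Omega\cdot E\Big[\Omega\sum_u\bar y(Au)^2\Big]\Big)^{1/2}\le\sqrt{2q\log2K}+o(1).$$
All error terms are uniform in $y$. Choose $\zeta$, and then $\epsilon$, small enough in terms of $q$ and $\delta$. ∎

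### A.7 Proof of Proposition 1

Since $\gamma<\Gamma_K$, there is a $\delta>0$ with
$$\gamma(1+\delta)^{3/2}\sqrt{2q\log2K}<(1-\delta)^2q. \tag{11}$$
Apply Proposition 2 to a formula, and suppose its conclusion holds. Limits below are taken along any sequence of formulas of growing length, so $n\to\infty$.

*Step 1: the instance.* Take $G=n^3J$ cohorts, with $t_g=K+1+g$ and $T=t_G$. All cohorts, including the never-treated one, have equal size. Set $\bar M=1$ and target the average effect on the treated. The weights $\ell$ are positive, so every $h_g$ is positive. Index the cohorts by pairs $(m,j)$, with $m\le n^3$ and $j\le J$.

Write $y\in\mathbb R^{n^4}$ as $n^3$ blocks $y^{(m)}\in\mathbb R^n$. Define a linear map $H$ as follows. For cohort $g=(m,j)$, the last $K$ pre-treatment entries of $Hy$ are $V_jy^{(m)}/h_g$. All other entries are zero. Under each benchmark in the proposition,
$$\xi'Hy=0,\qquad B(Hy)=\sum_m\mathcal N(y^{(m)}).$$
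Set
$$\Sigma=HH'+\eta^2I,\qquad\eta=\Big(GT\sum_gh_g\Big)^{-1}.$$
The instance is rational and can be written down in polynomial time. It has $\sigma=\eta\|\xi\|\le1$, and $B(\eta x)\le\|x\|/(GT)$ for every $x$.

*Step 2: unsatisfiable formulas admit a short interval.* Proposition 2(b) and Cauchy–Schwarz give
$$B(Hy)\le b\|y\|,\qquad b=(1+\delta)\sqrt{2q\log2K}\;n .$$
For $d=\Sigma^{1/2}\nu$, write $d=Hy+\eta x$, with $y=H'\Sigma^{-1/2}\nu$ and $x=\eta\Sigma^{-1/2}\nu$. Then $\|y\|^2+\|x\|^2=\|\nu\|^2$.

The matrix $\Sigma^{-1/2}HH'\Sigma^{-1/2}$ is at most $I$ and has rank at most $n^4\le G$. It is therefore dominated by an orthogonal projection $\Pi$ of rank $n^4$. Since $B(d)\le b\|y\|+\|x\|/(GT)$, the matrix
$$Q=(1+\delta)b^2\,\Pi+(1+1/\delta)(GT)^{-2}I$$
is a majorant. It has $\rho=(1+o(1))(1+\delta)^{1/2}bn$ and $\lambda=O(n^{-2})$. Lemma 2 with $\kappa=\alpha/(6n)$ gives
$$L^*/n^2\le(1+\delta)^{3/2}a_\alpha\sqrt{2q\log2K}+o(1). \tag{12}$$

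*Step 3: satisfiable formulas force a long set.* Fix $r\ne0$. Draw the blocks $y^{(m)}$ independently and uniformly from the $2n$ vectors $\pm re_i/\sqrt n$, using the basis of Proposition 2(a). Every draw has
$$\|y\|^2=r^2n^2,\qquad B(Hy)\ge(1-\delta)q|r|n^2 .$$
Thus $\theta_r=(1-\delta)qrn^2$ always belongs to $\mathcal S(Hy)$.

Let $X\sim N(y,I_{n^4})$. Write $\mathrm{LR}_1$ for its mixture likelihood ratio against $N(0,I)$ under this prior. Write $\mathrm{LR}_2$ for the ratio under the prior $N(0,r^2n^{-2}I)$. The null mean of a product of two such ratios is $E\exp(y'\tilde y)$, where $y$ and $\tilde y$ are independent draws from the two priors. Hence
$$E_0\mathrm{LR}_1^2=\Big(1+\frac{\cosh(r^2/n)-1}n\Big)^{n^3},\qquad E_0\mathrm{LR}_1\mathrm{LR}_2=e^{r^4/2},\qquad E_0\mathrm{LR}_2^2=\Big(1-\frac{r^4}{n^4}\Big)^{-n^4/2}.$$
All three tend to $e^{r^4/2}$. So $E_0(\mathrm{LR}_1-\mathrm{LR}_2)^2\to0$, and the total variation distance between the two mixtures vanishes.

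With $Z$ independent of $X$, the vector $HX+\eta Z$ has law $N(Hy,\Sigma)$. For an honest $\mathcal C$, the randomized test $1\{\theta_r\in\mathcal C(HX+\eta Z)\}$ has mean at least $1-\alpha$ under the first mixture. It therefore has mean at least $1-\alpha-o(1)$ under the second. Lemma A.1(a), with $S=I/n^2$ and $x=r^2$, gives
$$P_0(\theta_r\in\mathcal C)\ge\Phi\big(z_{1-\alpha}-r^2/\sqrt2\big)-o(1).$$

Choose an integer $r_0$ such that $\int_{-r_0}^{r_0}\Phi(z_{1-\alpha}-r^2/\sqrt2)\,dr\ge(1-\delta)a_\alpha$. Define the truncated length
$$\mathcal L=n^{-2}\,\mathrm{Leb}\big(\mathcal C\cap[-r_0qn^2,\ r_0qn^2]\big)\in[0,2r_0q].$$
Fatou's lemma gives
$$E_0\mathcal L\ge(1-\delta)^2q\,a_\alpha-o(1). \tag{13}$$

*Step 4: the decision.* Run the assumed procedure on draws $\hat d\sim N(0,\Sigma)$. If the formula is satisfiable, honesty gives (13). If it is not, the length guarantee bounds $E_0\mathcal L$ by $\gamma$ times the right side of (12). By (11), these two bounds are separated by a fixed positive amount for long formulas. Since $\mathcal L$ is bounded by a constant, a constant number of draws distinguishes the cases with probability $0.99$.

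Each draw is $HZ_1+\eta Z_2$ for independent standard normal vectors $Z_1$ and $Z_2$. Every coordinate has standard deviation at least $\eta\ge2^{-\rm poly}$. Approximating the normals to polynomially many bits therefore reproduces all the digits that the procedure reads, except with probability $0.01$.

The total error probability is at most $0.12$. Short formulas can be decided directly. Hence 3-SAT is in BPP. ∎

## References

Andrews, I., J. Roth and A. Pakes (2023). Inference for linear conditional moment inequalities. *Review of Economic Studies* 90.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Bei, X. (2023). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper, Duke University.

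Bhattiprolu, V., E. Lee and A. Naor (2021). A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*.

Briët, J., O. Regev and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.

Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63.

Conlon, D., J. Fox and Y. Zhao (2015). A relative Szemerédi theorem. *Geometric and Functional Analysis* 25.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and A. Nemirovski (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.

Liu, Z. (2025). Cohort-Anchored HonestDiD. arXiv:2509.01829.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

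Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.

Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
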